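# A limited-memory SQP method: the memory needed for fast local convergence

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Gould and Robinson (RAL-TR-2009-002) build the positive-definite matrix of their predictor subproblem from the $l$ most recent BFGS pairs. They remark that the pairs might be taken along the SQP step that follows the predictor step, where the curvature is likely to be positive. We ask what the matrix learns from these pairs, and how many must be kept.

We work near a solution with $p\ge1$ degrees of freedom. We assume the strong second-order sufficient conditions, Lipschitz second derivatives and a sufficiently large penalty parameter. We take unit steps and let the limited-memory matrix replace the Hessian in the SQP step, so that only first derivatives are used. If $l\ge\max(1,p-1)$, we prove that local convergence is $p$-step quadratic. No damping or restarts are needed, and the Hessian of the Lagrangian may be indefinite. The initial matrices may change arbitrarily between iterations, provided they are bounded and uniformly positive definite.

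The threshold is sharp. For $1\le l\le p-2$, convergence can be linear on a convex quadratic with the identity as initial matrix. For $l=p-1\ge1$, the worst-case R-order is exactly $2^{1/p}$. If the pairs are instead taken along the whole step, no finite memory guarantees superlinear convergence, even for $p=2$.

**Keywords:** Nonlinear programming, sequential quadratic programming, limited-memory BFGS, rate of convergence

**AMS classification:** 65K05, 90C30, 90C53, 90C55.

## 1. Introduction

In [6], Gould and Robinson study a method for the problem

$$\text{(NP)}\qquad \underset{x\in\mathbb R^n}{\text{minimize}}\ f(x)\quad\text{subject to}\quad c(x)\ge0 .$$

Each iteration computes a predictor step $s_k^{\rm P}$ from a convex model with Hessian $B_k$. This may be followed by an SQP step $s_k^{\rm S}$ that keeps the predicted active constraints fixed to first order. For large problems, $B_k$ is a limited-memory BFGS matrix. Among the options they list without analysis is the pair [6, equation (2.13)]

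$$s_k^{\rm S},\qquad d_k=\nabla_x\mathcal L(x_{k+1},y_{k+1})-\nabla_x\mathcal L(x_k^{\rm P},y_{k+1}), \tag{1.1}$$

where $x_k^{\rm P}=x_k+s_k^{\rm P}$, $x_{k+1}=x_k^{\rm P}+s_k^{\rm S}$, and $\mathcal L$ is the Lagrangian.

Their motive is positive curvature, but (1.1) has a second property. The step $s_k^{\rm S}$ corrects the error made by the predictor, so it is nearly conjugate to every tangent direction on which $B_k$ is already correct. Each new pair therefore tends to supply what the matrix lacks, while the oldest pair is forgotten. *How much memory is needed for the learning to outrun the forgetting?*

For the unit-step, first-derivative iteration of Section 1.2, and under Assumptions 1.1 and 1.2, the answer is $\max(1,p-1)$ pairs. Here $p$ is the number of variables minus the number of active constraints.

The closest earlier result is due to Powell [12] (see also [1, 9]). It states that a full-memory variable-metric method with unit steps terminates on a convex quadratic if every second update is skipped. Without constraints and with unlimited memory, the iteration below is Powell's, and the underlying conjugacy mechanism is his. Gay [5] derived multistep quadratic convergence of Broyden's method from a similar termination property. Updating along a tangential step, at the price of an extra gradient, goes back to Coleman and Conn [3]. Recent work on BFGS includes the bound $(C/k)^k$ for the classical method [8], and doubly exponential convergence with specially designed pairs [13].

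Much less is known when old pairs are discarded. The standard guarantee is R-linear convergence [10]. Termination on quadratics has been obtained from exact line searches [9] or from specially constructed subspaces [1]. Displacement aggregation [2] recovers superlinear convergence by modifying the stored pairs so that they reproduce the full-memory matrix. We know of no earlier theorem that gives an R-order above one for a plain sliding window of BFGS pairs with unit steps, or that identifies the memory required.

Section 2 gives estimates for one iteration. Section 3 proves the main result, Theorem 3.1, and then treats the second-derivative step of [6] and an unconstrained line-search method. Section 4 shows that the memory bound and the order are sharp, and that the customary pair cannot replace (1.1).

### 1.1. Notation and definitions

We write $g=\nabla f$, $J$ for the Jacobian of $c$, $\mathcal L(x,y)=f(x)-y^Tc(x)$, and $[v]^-=\min(0,v)$. A subscript $k$ on $g$, $c$ or $J$ denotes evaluation at $x_k$. Unmarked norms are Euclidean. For a symmetric positive-definite matrix $B$ we put

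$$\kappa(B)=\max(\|B\|,\|B^{-1}\|).$$

The R-order of a sequence $x_k\to x^*$ is $\liminf_k\big|\log\|x_k-x^*\|\big|^{1/k}$.

Given a KKT point $(x^*,y^*)$, we define

$$\mathcal A=\{i:c_i(x^*)=0\},\qquad J^*_{\mathcal A}=J_{\mathcal A}(x^*),\qquad H^*=\nabla^2_{xx}\mathcal L(x^*,y^*),\qquad p=n-|\mathcal A|.$$

The set $\mathcal A$ may be empty.

**Assumption 1.1.** *The second derivatives of $f$ and $c$ are Lipschitz continuous near $x^*$, and $p\geq1$. The strong second-order sufficient conditions of [6] hold: $J^*_{\mathcal A}$ has full row rank, $y^*_{\mathcal A}>0$, and $H^*$ is positive definite on the null space of $J^*_{\mathcal A}$.*

### 1.2. Algorithm overview

The predictor subproblem of [6] is

$$\underset{s}{\text{minimize}}\ \ g_k^Ts+\tfrac12s^TB_ks+\sigma\|[c_k+J_ks]^-\|_1\quad\text{subject to}\quad\|s\|_\infty\le\Delta_k^{\rm P}. \tag{1.2}$$

It predicts the active set $\mathcal A_k=\{i:[c_k+J_ks_k^{\rm P}]_i\le0\}$. The pair (1.1) requires first derivatives at $x_k^{\rm P}$. Once these are available, the SQP step can be computed without second derivatives from

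$$\underset{s}{\text{minimize}}\ \ g(x_k^{\rm P})^Ts+\tfrac12s^TB_ks\quad\text{subject to}\quad J_{\mathcal A_k}(x_k^{\rm P})s=0. \tag{1.3}$$

**Algorithm 1.1.** Given $x_0$ and a memory $l\ge1$, do the following for $k=0,1,\dots$

1. Choose an initial matrix $B_k^0$. Obtain $B_k$ from it by BFGS updates with the pairs $(s_i^{\rm S},d_i)$, $\max(0,k-l)\le i<k$, oldest first.
2. Solve (1.2) for $s_k^{\rm P}$, and set $x_k^{\rm P}=x_k+s_k^{\rm P}$.
3. Solve (1.3) for $s_k^{\rm S}$. Let $y_{k+1}$ be its multiplier vector, padded with zeros.
4. Set $x_{k+1}=x_k^{\rm P}+s_k^{\rm S}$, and store the pair (1.1).

We need a convention for the exceptional case in which (1.3) has the solution zero. If also $c_{\mathcal A_k}(x_k^{\rm P})=0$, the algorithm stops. Otherwise we take for $s_k^{\rm S}$ any feasible vector of (1.3) of length $\|c_{\mathcal A_k}(x_k^{\rm P})\|^2$. Every stored step is therefore nonzero.

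**Assumption 1.2.** *We have $\sigma>\|y^*\|_\infty$ and $\Delta_k^{\rm P}\ge\Delta_{\rm R}>0$. The matrices $B_k^0$ are symmetric and positive definite, with $\kappa(B_k^0)\le\kappa_0$ for all $k$.*

The matrices $B_k^0$ need bear no relation to $H^*$ or to one another.

## 2. Estimates for a single iteration

Choose $\rho\geq0$ so that $H^*+\rho J_{\mathcal A}^{*T}J^*_{\mathcal A}$ is positive definite. The BFGS update and the subproblems are invariant under affine changes of variables, apart from the shape of the trust region. After adjusting $\kappa_0$, we may therefore assume in the proofs that

$$x^*=0\qquad\text{and}\qquad H^*+\rho J_{\mathcal A}^{*T}J^*_{\mathcal A}=I. \tag{2.1}$$

Let $\Pi$ be the orthogonal projector onto the null space of $J^*_{\mathcal A}$. It has rank $p$, and (2.1) gives $\Pi H^*=\Pi$. We use the abbreviations

$$\delta_k=\|x_k\|,\qquad \pi_k=\|x_k^{\rm P}\|,\qquad z_k=\Pi s_k^{\rm S},\qquad E_k=B_k^{-1}-I .$$

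### 2.1. The two steps

Part (iii) of the first lemma says that the SQP step and the new error both lie, to first order, in the range of $\Pi E_k$.

**Lemma 2.1.** *Let Assumptions 1.1 and 1.2 hold, and let $K\ge1$. There is $\bar\delta>0$ such that, if $\kappa(B_k)\le K$ and $\delta_k\le\bar\delta$, the following hold with constants that depend only on $K$ and the problem.*

(i) *$\mathcal A_k=\mathcal A$, $\pi_k=O(\delta_k)$, $(I-\Pi)x_k^{\rm P}=O(\delta_k^2)$, and*

$$\Pi x_k^{\rm P}=\Pi E_kB_ks_k^{\rm P}+O(\delta_k^2),\qquad \pi_k=O\big(\|\Pi(B_k-I)x_k\|+\delta_k^2\big). \tag{2.2}$$

(ii) *The algorithm stops only if $x_k^{\rm P}=x^*$. Otherwise $\|s_k^{\rm S}\|+\delta_{k+1}+\|y_{k+1}-y^*\|=O(\pi_k)$, and*

$$\|s_k^{\rm S}-z_k\|+\|d_k-s_k^{\rm S}\|=O(\pi_k\|s_k^{\rm S}\|). \tag{2.3}$$

(iii) *If the algorithm does not stop, there are vectors $w=O(\delta_k)$ and $w'=O(\|z_k\|)$ such that*

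$$z_k=\Pi E_kw+O(\delta_k^2),\qquad x_{k+1}=\Pi E_kw'+O(\delta_k^2). \tag{2.4}$$

*In particular, $\delta_{k+1}=O(\|z_k\|+\delta_k^2)$.*

**Proof.** For $x$ near zero, the linear system

$$B_ks-J_{\mathcal A}(x)^T(y_{\mathcal A}-y^*_{\mathcal A})=-\nabla_x\mathcal L(x,y^*),\qquad J_{\mathcal A}(x)s=b \tag{2.5}$$

has a uniformly bounded inverse. If $b=O(\|x\|)$, then $s$ and $y_{\mathcal A}-y^*_{\mathcal A}$ are $O(\|x\|)$. Multiply the first equation by $\Pi$. Since $\Pi J_{\mathcal A}(x)^T=O(\|x\|)$ and $\Pi H^*=\Pi$, we obtain $\Pi B_ks=-\Pi x+O(\|x\|^2)$. As $E_kB_k=I-B_k$, this may be written in either of the forms

$$\Pi(x+s)=\Pi E_kB_ks+O(\|x\|^2),\qquad \Pi B_k(x+s)=\Pi(B_k-I)x+O(\|x\|^2). \tag{2.6}$$

For part (i), take $x=x_k$ and $b=-c_{\mathcal A}(x_k)$. If $\bar\delta$ is small, the components of $y_{\mathcal A}$ lie in $(0,\sigma)$, the remaining linearized constraints are positive, and $s$ is interior to the trust region. Hence $s$ solves the strictly convex problem (1.2), and $\mathcal A_k=\mathcal A$. Moreover,

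$$J^*_{\mathcal A}x_k^{\rm P}=c_{\mathcal A}(x_k)+J_{\mathcal A}(x_k)s_k^{\rm P}+O(\delta_k^2)=O(\delta_k^2),$$

which bounds $(I-\Pi)x_k^{\rm P}$. Now (2.2) follows from (2.6) and $\Pi B_k\Pi\succeq\Pi/K$.

For part (ii), take $x=x_k^{\rm P}$ and $b=0$, so that (2.5) is the optimality system of (1.3). If the algorithm stops, then $\Pi x_k^{\rm P}$ and $J^*_{\mathcal A}x_k^{\rm P}$ are both $O(\pi_k^2)$, which forces $\pi_k=0$. The exceptional choice of $s_k^{\rm S}$ changes the step by $O(\pi_k^2)$, so it affects neither (2.6) nor the $O(\pi_k)$ bounds.

From $J_{\mathcal A}(x_k^{\rm P})s_k^{\rm S}=0$ we get $J^*_{\mathcal A}s_k^{\rm S}=O(\pi_k\|s_k^{\rm S}\|)$. The Lipschitz assumption gives $d_k=H^*s_k^{\rm S}+O(\pi_k\|s_k^{\rm S}\|)$. These two estimates and (2.1) prove (2.3).

For part (iii), the estimates above give $(I-\Pi)x_{k+1}=O(\delta_k^2)$ and $\|s_k^{\rm S}\|\le2\|z_k\|$. The second equation of (2.4) therefore follows from (2.6), with $w'=B_ks_k^{\rm S}$. Since $z_k=\Pi x_{k+1}-\Pi x_k^{\rm P}$, the first follows from (2.2), with $w=B_k(s_k^{\rm S}-s_k^{\rm P})$. □

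### 2.2. The update

By (2.3), the pairs (1.1) are nearly exact for the positive-definite matrix in (2.1), even if $H^*$ is indefinite. The next lemma describes their effect. Part (i) is a form of Fletcher's monotonicity property [4].

**Lemma 2.2.** *Let $B_+$ be the BFGS update of a positive-definite matrix $B$ with a pair $(s,d)$, $s\ne0$.*

(i) *Suppose that $d=As$, where $A$ is symmetric positive definite. If $b_1I\preceq B\preceq b_2I$ with $0<b_1\le1\le b_2$, then*

$$b_1\kappa(A)^{-2}I\preceq B_+\preceq b_2\kappa(A)^2I.$$

(ii) *Suppose that $\|d-s\|\le\eta\|s\|$ and $\big\|s/\|s\|-u\big\|\le\eta$, where $\|u\|=1$ and $\eta\le1/6$. Put $P=I-uu^T$. Then $d^Ts>0$, $\kappa(B_+)\le(1+6\eta)^2\kappa(B)$, and*

$$B_+^{-1}-I=P(B^{-1}-I)P+O(\eta\,\kappa(B)). \tag{2.7}$$

**Proof.** For every vector $v$,

$$v^TB_+v=\min_t\,(v-ts)^TB(v-ts)+\frac{(v^TAs)^2}{s^TAs},$$

and the right side equals $v^TAv$ when $B=A$. Thus bounds $\beta_1A\preceq B\preceq\beta_2A$ with $\beta_1\le1\le\beta_2$ pass from $B$ to $B_+$. Taking $\beta_1=b_1/\kappa(A)$ and $\beta_2=b_2\kappa(A)$ proves (i).

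For (ii), put $r=d-s$ and

$$A=I+\frac{rs^T+sr^T}{\|s\|^2}-\frac{(r^Ts)ss^T}{\|s\|^4}.$$

Then $As=d$ and $\|A-I\|\le3\eta$, so $\kappa(A)\le1+6\eta$ and part (i) applies. Finally,

$$B_+^{-1}=\Big(I-\frac{sd^T}{d^Ts}\Big)B^{-1}\Big(I-\frac{ds^T}{d^Ts}\Big)+\frac{ss^T}{d^Ts},$$

and each of the three fractions equals $uu^T+O(\eta)$. This gives (2.7). □

## 3. Local convergence

By (2.4) and (2.7), each SQP step should remove one dimension from the range of a product of projectors. Rank is not stable under perturbation, however, and a very short step may point in any direction. We therefore replace rank by volume. Nested subspaces were used by O'Leary [11] to explain the termination of Broyden's method. Griewank, Schlenkrich and Walther [7] overcame a related loss of linear independence for adjoint Broyden updates.

### 3.1. A volume inequality

Let $v_r(G)$ be the product of the $r$ largest singular values of an $n\times n$ matrix $G$, with $v_0(G)=1$. Equivalently, $v_r(G)$ is the maximum of $\|Gq_1\wedge\dots\wedge Gq_r\|$ over unit vectors $q_1,\dots,q_r$.

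**Lemma 3.1.** *Let $\|G\|\le1$ and $z=Gw+h\ne0$, and let $P$ be the orthogonal projector onto $z^\perp$. Then, for $0\le r<n$,*

$$\|z\|\,v_r(PG)\le\|w\|\,v_{r+1}(G)+\|h\|.$$

**Proof.** For unit vectors $q_1,\dots,q_r$,

$$\|z\|\,\|PGq_1\wedge\dots\wedge PGq_r\|=\|z\wedge Gq_1\wedge\dots\wedge Gq_r\|\le\|w\|v_{r+1}(G)+\|h\|v_r(G).$$

The result follows since $v_r(G)\le1$. □

### 3.2. Local convergence with the first-derivative step

Fix $K$. Choose $\bar\delta$ in Lemma 2.1 so small that, by (2.3), Lemma 2.2(ii) applies to $(s_k^{\rm S},d_k)$ with

$$u_k=z_k/\|z_k\|,\qquad P_k=I-u_ku_k^T,\qquad \eta=O(\pi_k).$$

Call iteration $k$ *regular* if $\delta_k\le\bar\delta$ and every matrix $B$ formed in its step 1, from $B_k^0$ to $B_k$, is positive definite with $\kappa(B)\le K$.

**Lemma 3.2.** *Let Assumptions 1.1 and 1.2 hold, and let $l\ge\max(1,p-1)$. If iterations $j,\dots,j+p$ are regular, then $\pi_{j+p}\le C\pi_j^2$, where $C$ depends only on $K$ and the problem.*

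**Proof.** Put $\varepsilon=\pi_j$. By Lemma 2.1, $\delta_k$ and $\pi_k$ are $O(\varepsilon)$ for $j<k\le j+p$. Define

$$G_k=P_{k-1}\cdots P_j\Pi .$$

Every $u_i$ lies in the range of $\Pi$. Hence $\Pi$ commutes with every $P_i$, and $G_{j+1}$ has rank $p-1$.

Suppose that $j<k\le j+\min(l,p)$. The last $k-j$ updates used to form $B_k$ are those with indices $j,\dots,k-1$. They are applied to some matrix $B$ with $\kappa(B)\le K$. This matrix depends on $k$, but we need no other information about it. Repeated use of (2.7) gives

$$\Pi E_k=G_kM_k+O(\varepsilon),\qquad M_k=O(1). \tag{3.1}$$

If $p=1$, then $G_{j+1}=0$, so $\Pi(B_{j+1}-I)=-\Pi E_{j+1}B_{j+1}=O(\varepsilon)$. The result then follows from (2.2).

Now let $p\ge2$, and put $m=j+p-1$. Since $l\ge p-1$, equation (3.1) holds for $j<k\le m$. For these $k$, equation (2.4) becomes

$$z_k=G_kw_k+O(\varepsilon^2),\qquad x_{k+1}=G_kw_k'+O(\varepsilon^2), \tag{3.2}$$

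with $w_k=O(\delta_k)$ and $w_k'=O(\|z_k\|)$. We claim that

$$\|z_k\|\,v_{j+p-k}(G_{k+1})=O(\varepsilon^2)\qquad(j<k\le m). \tag{3.3}$$

By Lemma 3.1 and (3.2), the left side is

$$O\big(\delta_k\,v_{j+p-k+1}(G_k)+\varepsilon^2\big).$$

For $k=j+1$ the first term vanishes, because $v_p(G_{j+1})=0$. For larger $k$ we have $\delta_k=O(\|z_{k-1}\|+\varepsilon^2)$, so the first term is $O(\varepsilon^2)$ by (3.3) for $k-1$. This proves the claim.

The matrix $B_{m+1}$ may have lost pair $j$, so (3.1) need not hold for it. We show instead that the remaining error lies along the newest stored direction. For $k=m$, (3.3) reads $\|z_m\|\|G_{m+1}\|=O(\varepsilon^2)$. Hence (3.2) gives

$$P_mx_{m+1}=G_{m+1}w_m'+O(\varepsilon^2)=O(\varepsilon^2).$$

The secant equation $B_{m+1}s_m^{\rm S}=d_m$ and (2.3) give $(B_{m+1}-I)u_m=O(\varepsilon)$. Therefore

$$(B_{m+1}-I)x_{m+1}=(u_m^Tx_{m+1})(B_{m+1}-I)u_m+(B_{m+1}-I)P_mx_{m+1}=O(\varepsilon^2),$$

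and (2.2) yields $\pi_{m+1}=O(\varepsilon^2)$. □

**Theorem 3.1. (Local convergence with $p-1$ pairs)** *Let Assumptions 1.1 and 1.2 hold. There are positive numbers $\delta$, $C$ and $K$, independent of $l$ and of the choice of the matrices $B_k^0$, with the following property. If $l\ge\max(1,p-1)$ and $\|x_0-x^*\|\le\delta$, then Algorithm 1.1 is well defined. It either stops at $x^*$ or satisfies, for all $k$,*

(i) *$\mathcal A_k=\mathcal A$, $d_k^Ts_k^{\rm S}>0$ and $\kappa(B_k)\le K$;*

(ii) *$\|x_{k+1}-x^*\|+\|y_{k+1}-y^*\|\le C\|x_k^{\rm P}-x^*\|$;*

(iii) *$\|x_{k+p}^{\rm P}-x^*\|\le C\|x_k^{\rm P}-x^*\|^2$.*

*In the latter case $(x_k,y_k)\to(x^*,y^*)$ with R-order at least $2^{1/p}$.*

**Proof.** In the coordinates (2.1), take $K=2\kappa_0$. We show by induction that every iteration is regular. This holds for iteration $0$ if $\delta_0\le\bar\delta$.

Suppose that iterations $0,\dots,k-1$ are regular. By Lemmas 2.1 and 3.2 there is a fixed $C\ge1$ such that

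$$\pi_0\le C\delta_0,\qquad \pi_{i+1}\le C\pi_i,\qquad\pi_{i+p}\le C\pi_i^2$$

whenever the indices are less than $k$. Thus $\pi_i\le C^p\delta_0$ for $i<p$. If $C^{p+1}\delta_0\le1/2$, it follows that $\pi_{i+p}\le\pi_i/2$, and so

$$\sum_{i<k}\pi_i\le2pC^p\delta_0 .$$

By Lemma 2.2(ii), every matrix $B$ formed in iteration $k$ is positive definite, with

$$\kappa(B)\le\kappa_0\prod_{i<k}\big(1+O(\pi_i)\big)\le\kappa_0e^{O(\delta_0)}.$$

Also $\delta_k=O(\pi_{k-1})=O(\delta_0)$. None of these constants depends on $k$ or $l$, so iteration $k$ is regular if $\delta$ is small enough.

Parts (i)–(iii) now follow from Lemmas 2.1, 2.2 and 3.2. Finally, $C\pi_k\le2^{-2^{\lfloor k/p\rfloor}}$, which gives the R-order. □

### 3.3. Local convergence with an SEQP step

The equality-constrained step of [6] uses $H_k=\nabla^2_{xx}\mathcal L(x_k,y_k^{\rm P})$, where $y_k^{\rm P}$ is the multiplier vector of (1.2). It solves

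$$\text{(SEQP)}\qquad\underset{s}{\text{minimize}}\ (g_k+H_ks_k^{\rm P})^Ts+\tfrac12s^TH_ks\quad\text{subject to}\quad J_{\mathcal A_k}(x_k)s=0,\ \ \|s\|\le\Delta_k^{\rm S}.$$

Quadratic convergence is proved in [6, Theorem 4.1] under the hypothesis that $\kappa(B_k)$ is bounded. With the pairs (1.1), that hypothesis holds automatically near $x^*$. In addition, the convex predictor step becomes superlinear on its own at least once in every $p+1$ iterations.

**Theorem 3.2.** *Let Assumptions 1.1 and 1.2 hold, and let $l\ge p$ and $\Delta_k^{\rm S}\ge\Delta_{\rm R}$. In Algorithm 1.1, replace (1.3) by* (SEQP)*, and simply omit the pair when $s_k^{\rm S}=0$. If $x_0$ is close enough to $x^*$, then $\kappa(B_k)$ is bounded and $x_k\to x^*$ Q-quadratically. Unless $x^*$ is reached, there is a constant $C$ such that, for all $j$,*

$$\min_{j\le k\le j+p}\frac{\|x_k^{\rm P}-x^*\|}{\|x_k-x^*\|}\le C\|x_j-x^*\|^{1/p}.$$

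**Proof.** Suppose that $\kappa(B_k)\le2\kappa_0$ and $\delta_k$ is small. Lemma 2.1(i) still applies, and its proof gives $y_k^{\rm P}-y^*=O(\delta_k)$. Hence $H_k=H^*+O(\delta_k)$, and (SEQP) is strictly convex on its feasible set, with an inactive trust region.

The step $s_k^{\rm P}+s_k^{\rm S}$ is then the Newton step for the active-set KKT equations at $(x_k,y_k^{\rm P})$. Thus $\delta_{k+1}+\|y_{k+1}-y^*\|=O(\delta_k^2)$. The proof of (2.3) applies with $\delta_k$ in place of $\pi_k$. Since $\sum_k\delta_k=O(\delta_0)$, induction and Lemma 2.2 give $\kappa(B)\le2\kappa_0$ for every matrix $B$ formed.

We have $x_k^{\rm P}=-z_k+O(\delta_k^2)$. It therefore suffices to bound the least of the bounded numbers $\theta_k=\|z_k\|/\delta_k$, $j\le k\le j+p$, and we may assume that none is zero. As $l\ge p$, equation (3.1) holds with $\varepsilon=\delta_j$ for $j<k\le j+p$. By (2.2),

$$z_k/\delta_k=G_kw_k+O(\delta_j),\qquad w_k=O(1).$$

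Lemma 3.1 gives $\theta_kv_r(G_{k+1})=O(v_{r+1}(G_k)+\delta_j)$. Starting from $v_p(G_{j+1})=0$ and taking $r=p-1,\dots,0$ in turn, we obtain $\theta_{j+1}\cdots\theta_{j+p}=O(\delta_j)$. □

### 3.4. An unconstrained line-search method

Without constraints, Algorithm 1.1 is limited-memory BFGS in which only every second pair is stored. For suitable initial matrices, an ordinary line search does not interfere with it.

**Corollary 3.1.** *Let $f\in C^2(\mathbb R^n)$ satisfy $\mu I\preceq\nabla^2f\preceq LI$ with $\mu>0$, and let $\nabla^2f$ be Lipschitz near the minimizer $x^*$. Let $l\ge\max(1,n-1)$ be finite, and let $LI\preceq B_k^0\preceq bI$ for a constant $b$. Shorten each of the two steps of Algorithm 1.1 by Armijo backtracking from unit length, with a sufficient-decrease constant below $1/2$. Form the pair from the second step actually taken.*

*Then, from any $x_0$, either $x^*$ is reached, or $x_k\to x^*$ and, for all large $k$, both steps have unit length and*

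$$\|x_{k+n}^{\rm P}-x^*\|\le C\|x_k^{\rm P}-x^*\|^2.$$

**Proof.** Each pair satisfies $d=As$, where $A$ is an average Hessian. Since $l$ is finite, Lemma 2.2(i) bounds $\kappa(B)$ for every matrix $B$ formed. The step lengths are thus bounded away from zero, and each step reduces $f$ by at least a fixed multiple of $\|g\|^2$. Hence the iterates converge to $x^*$.

In the coordinates (2.1) we have $B_k^0\succeq I$, and the average Hessians tend to $I$. Lemma 2.2(i) gives $B_k\succeq(1-o(1))I$. For $s=-B_k^{-1}g(x)$ at $x=x_k$ or $x=x_k^{\rm P}$, it follows that

$$f(x+s)-f(x)=g(x)^Ts+(\tfrac12+o(1))\|s\|^2\le(\tfrac12-o(1))\,g(x)^Ts .$$

Unit steps are therefore eventually accepted. All late iterations are regular, and Lemma 3.2 applies with $p=n$. □

## 4. Sharpness

The examples in this section are unconstrained, so $p=n$. Suppose that $g(x)=x$ at the points visited. Then $d=s$ for every pair, (2.7) is exact, and

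$$x_k^{\rm P}=-E_kx_k,\qquad x_{k+1}=E_k^2x_k,\qquad s_k^{\rm S}=-(I+E_k)x_k^{\rm P}=E_k(I+E_k)x_k, \tag{4.1}$$

$$E_k=Q_k\big((B_k^0)^{-1}-I\big)Q_k^T . \tag{4.2}$$

Here $Q_k$ is the product of the projectors orthogonal to the stored steps, with the newest on the left.

### 4.1. Too few pairs

**Theorem 4.1.** *Let $1\le l\le p-2$. There is a quadratic on $\mathbb R^p$, with Hessian eigenvalues in $[1/4,3/4]$, on which Algorithm 1.1 with $B_k^0\equiv I$ converges only linearly from some starting points arbitrarily close to $x^*$. More precisely,*

$$C^{-1}\lambda^k\le\frac{\|x_k-x^*\|}{\|x_0-x^*\|}\le C\lambda^k\qquad\text{for some }\lambda\in(0,1),\ C>0.$$

**Proof.** Put $N=l+2$. We may assume that $p=N$, since further uncoupled variables that start at their optimal values never move. Number the coordinate vectors $e_0,\dots,e_{N-1}$, and put $\tau=1/(16N)$.

We define symmetric matrices $F_k$ on the coordinates $k,\dots,N-1$ by backward recursion:

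$$F_{N-1}=-\tfrac12,\qquad b_k=-\tau F_{k+1}^{-1}e_{k+1},\qquad F_k=\begin{pmatrix}-\frac12&b_k^T\\ b_k&F_{k+1}\end{pmatrix}.$$

Write $F_k=-\frac12I+D_k$, so that $D_k$ has zero diagonal. We claim that the off-diagonal entries of $D_k$ are positive and that $\|D_k\|\le4\tau(N-1-k)\le1/4$. If this holds for $k+1$, then

$$b_k=2\tau\sum_{i\ge0}(2D_{k+1})^ie_{k+1}$$

has positive entries and norm at most $4\tau$. The claim follows for $k$.

Let $W=I+F_0$, whose eigenvalues lie in $[1/4,3/4]$. The quadratic with Hessian $W$ and initial matrix $I$ is affinely equivalent to $f(x)=\frac12\|x\|^2$ with $(B_k^0)^{-1}=W$. We use the latter form. Let $x_0$ be any sufficiently small nonzero multiple of $(F_0W)^{-1}e_0$. By (4.1), $s_0^{\rm S}$ is a nonzero multiple of $e_0$.

We first follow the iteration while the memory fills. Let $k\le l$, and suppose that $s_i^{\rm S}$ is a nonzero multiple of $e_i$ for all $i\le k$. By (4.2), $E_k$ is $F_k$ padded with zeros. On the coordinates $k,\dots,N-1$, write $x_k^{\rm P}=(\xi,x')$. Since $(I+E_k)x_k^{\rm P}$ is a nonzero multiple of $e_k$,

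$$(I+F_{k+1})x'=-\xi b_k,\qquad\xi\ne0 .$$

The point $x_{k+1}$ has the same trailing part $x'$. If $k<l$, then (4.1) gives

$$s_{k+1}^{\rm S}=F_{k+1}(I+F_{k+1})x'=\xi\tau e_{k+1},$$

which continues the induction. For $k=l$, we conclude that $x_{l+1}$ lies in the span of $e_l$ and $e_{l+1}$, with a nonzero $e_{l+1}$ component.

From now on, read the coordinate indices modulo $N$. Let $k\ge l+1$. Suppose that the stored directions are $e_{k-l},\dots,e_{k-1}$, and that $x_k=\xi_ke_k+\zeta_ke_{k-1}$ with $\xi_k\ne0$. Then $E_k$ is the compression of $F_0$ to the span of $e_k$ and $e_{k+1}$. There it has the matrix

$$\begin{pmatrix}-\frac12&\beta_k\\ \beta_k&-\frac12\end{pmatrix},\qquad \beta_k=e_k^TD_0e_{k+1}\in(0,\tfrac14].$$

Equation (4.1) gives

$$s_k^{\rm S}=\xi_k(\beta_k^2-\tfrac14)e_k,\qquad x_{k+1}=\xi_k\big((\tfrac14+\beta_k^2)e_k-\beta_ke_{k+1}\big).$$

The pattern therefore repeats, with $\xi_{k+1}=-\beta_k\xi_k$. The result holds with $\lambda=(\beta_0\cdots\beta_{N-1})^{1/N}$. □

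In this example every $B_k$ dominates the Hessian, by Lemma 2.2(i), so every unit step passes the Armijo test. The memory bound in Corollary 3.1 is thus sharp as well.

### 4.2. The order at the threshold

**Theorem 4.2.** *Let $p\ge2$ and $l=p-1$. There are a strongly convex function on $\mathbb R^p$ with Lipschitz Hessian, starting points arbitrarily close to its minimizer $x^*$, and initial matrices with $\kappa(B_k^0)\le5$, for which Algorithm 1.1 converges with R-order exactly $2^{1/p}$. For these runs,*

$$\limsup_{k\to\infty}\frac{\|x_{k+p-1}^{\rm P}-x^*\|}{\|x_k^{\rm P}-x^*\|}>0.$$

**Proof.** We first construct a cycle of $p$ iterations for $g(x)=x$. Let $a_1,\dots,a_p$ be orthonormal. Suppose that at iteration $j$ the stored directions are $a_2,\dots,a_p$, oldest first, and that $x_j^{\rm P}=r(a_1+2a_p)$ with $r>0$. Define a second orthonormal basis by

$$b_1=\frac{a_1+a_p}{\sqrt2},\qquad b_p=\frac{a_1-a_p}{\sqrt2},\qquad b_i=a_i\quad(1<i<p).$$

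*Iteration $j$.* Take $(B_j^0)^{-1}=2I$. Then $E_j=a_1a_1^T$, the step $s_j^{\rm S}$ is parallel to $b_1$, and $x_{j+1}=-r(b_1+b_p)/\sqrt2$.

*Iterations $k=j+i-1$ with $1<i<p$.* Inductively, the stored directions are $a_{i+1},\dots,a_p,b_1,\dots,b_{i-1}$, and $x_k=\xi b_p+\zeta b_{i-1}$ with $\xi\ne0$. Hence $Q_kb_i=b_i$ and $Q_ka_1=b_p/\sqrt2$. Take

$$(B_k^0)^{-1}=I+\tfrac{2\sqrt2}5(b_ia_1^T+a_1b_i^T)-\tfrac25a_1a_1^T,$$

whose eigenvalues are $1/5$, $1$ and $7/5$. By (4.2),

$$E_k=\tfrac25(b_ib_p^T+b_pb_i^T)-\tfrac15b_pb_p^T,$$

and so

$$x_k^{\rm P}=\xi(-\tfrac25b_i+\tfrac15b_p),\qquad s_k^{\rm S}=\tfrac8{25}\xi b_i,\qquad x_{k+1}=\xi(-\tfrac2{25}b_i+\tfrac15b_p).$$

*Iteration $k=j+p-1$.* The stored directions are $b_1,\dots,b_{p-1}$. Take $(B_k^0)^{-1}=2I$, so that $E_k=b_pb_p^T$. With $\xi=b_p^Tx_k=-r5^{2-p}/\sqrt2$, we have $x_k^{\rm P}=-\xi b_p$ and $x_{j+p}=\xi b_p$.

At iteration $j+p$ the stored directions are $b_2,\dots,b_p$, and hence $x_{j+p}^{\rm P}=0$. Put $\gamma=5^{-p}$. The $2p$ points $x_j^{\rm P},x_{j+1},\dots,x_{j+p-1}^{\rm P},x_{j+p}$ of the cycle have norms between $5\gamma r$ and $3r$.

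We now chain translated copies of this cycle. The basis $(b_1,\dots,b_p)$ of each cycle serves as the basis $(a_1,\dots,a_p)$ of the next. Choose a small $r_1>0$, and define

$$r_{\nu+1}=\gamma^2r_\nu^2,\qquad\varepsilon_\nu=\sqrt{r_\nu},\qquad m_0=0,\qquad m_\nu=m_{\nu-1}-r_\nu(a_1+2a_p),$$

where $a_1$ and $a_p$ belong to cycle $\nu$. Let $\chi$ be a smooth function that equals one on the unit ball and vanishes outside the ball of radius two. Put

$$f(x)=\tfrac12\|x\|^2-\sum_{\nu\ge1}\chi\Big(\frac{x-m_{\nu-1}}{\varepsilon_\nu}\Big)(m_\nu-m_{\nu-1})^T(x-m_{\nu-1}).$$

Since $\varepsilon_{\nu+1}=\gamma r_\nu$, the support of cutoff $\nu+1$ lies in the open ball on which cutoff $\nu$ equals one. The Hessians of the terms are therefore supported in disjoint annuli. For $q\le3$, the derivatives of order $q$ of term $\nu$ are $O(\varepsilon_\nu^{3-q})$. Hence the series converges in $C^2$, and its partial sums have uniformly bounded third derivatives. Thus $\nabla^2f$ is Lipschitz and equals $I+O(\varepsilon_1)$, so $f$ is strongly convex.

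Center cycle $\nu$ at $m_\nu$, with $r=r_\nu$. Its points lie within $6r_\nu<\varepsilon_\nu$ of $m_{\nu-1}$, and at least $5\varepsilon_{\nu+1}$ from $m_\nu$. At all of them, therefore, $g(x)=x-m_\nu$, as the cycle requires. The cycle begins at the predictor point $m_{\nu-1}$ and leads to the predictor point $m_\nu$, where the next one begins.

To start the run, take $x_0$ to be the last point of any cycle. For $k<l$, apply to the prescribed $B_k^0$ the updates for those stored pairs that precede the start, and use the result as the initial matrix. By Lemma 2.2(i) with $A=I$, the bound $\kappa(B_k^0)\le5$ is preserved.

Finally, $g(m_\nu)=m_\nu-m_{\nu+1}\to0$, so $x^*=\lim m_\nu$. This point lies within $2\varepsilon_{\nu+1}$ of $m_\nu$. The points of cycle $\nu$ are thus at distances between $3\gamma r_\nu$ and $4r_\nu$ from $x^*$. Each cycle contains $p$ predictor points, and $\gamma^2r_\nu=(\gamma^2r_1)^{2^{\nu-1}}$. Both assertions follow. □

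### 4.3. The customary pair

The default pair in [6] is taken along the whole step $x_{k+1}-x_k$. The last example shows that Theorem 3.1 depends on the choice (1.1), and not merely on taking two steps per iteration.

**Theorem 4.3.** *In Algorithm 1.1, replace (1.1) by the pair $(x_{k+1}-x_k,\ g_{k+1}-g_k)$, and let $f(x)=\frac12\|x\|^2$ on $\mathbb R^2$. For every finite $l\ge1$ there are positive-definite matrices $B_k^0$, constant for $k\ge l$, and arbitrarily small $x_0\ne0$, such that*

$$\|x_{k+1}\|=\frac{\|x_k\|}{2\sqrt7}\qquad\text{for all }k.$$

**Proof.** Choose $\varphi\in(0,\pi/2)$ with $\tan^2\varphi=3/4$, so that $\cos^2\varphi=4/7$. For integers $k$, put

$$a_k=(\cos k\varphi,\ \sin k\varphi)^T,\qquad q_k=(-\sin k\varphi,\ \cos k\varphi)^T.$$

Take $x_0$ parallel to $q_{-2}$, and

$$(B_0^0)^{-1}=I+\tfrac12q_{-1}q_{-1}^T,\qquad (B_k^0)^{-1}=\Big(1+\tfrac12\big(\tfrac74\big)^{\min(k,l)-1}\Big)I\quad(k\ge1).$$

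Suppose that step $i$ is a nonzero multiple of $a_i$ for all $i<k$, and that

$$x_k=\xi q_{k-2}=\xi(\sin\varphi\,a_{k-1}+\cos\varphi\,q_{k-1}),\qquad\xi\ne0.$$

The projectors in (4.2) are $q_iq_i^T$, and $q_i^Tq_{i-1}=\cos\varphi$. Hence $E_k=\frac12q_{k-1}q_{k-1}^T$. By (4.1), $x_{k+1}=\frac14\xi\cos\varphi\,q_{k-1}$, and

$$x_{k+1}-x_k=-\xi(\sin\varphi\,a_{k-1}+\tfrac34\cos\varphi\,q_{k-1})=-\xi\tan\varphi\,a_k .$$

This continues the induction. The ratio of successive errors is $\frac14\cos\varphi=1/(2\sqrt7)$. □

## 5. Conclusions and future work

The pair (1.1) was proposed in [6] as a way to find positive curvature, but it also changes the rate at which a limited-memory method converges. Under Assumptions 1.1 and 1.2, a sliding window of $\max(1,p-1)$ such pairs makes Algorithm 1.1 converge locally and $p$-step quadratically, at two first-derivative evaluations per iteration. The memory depends on the degrees of freedom and not on the number of variables. For $p\geq3$, one pair fewer allows linear convergence. For $p\geq2$, the worst-case R-order at the threshold is exactly $2^{1/p}$.

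Three questions remain open. First, our constrained results concern unit steps, which need not decrease the merit function; we have not analyzed their acceptance by the nonmonotone strategy of [6]. Second, for $l\ge p$ we have only the lower bound $2^{1/p}$ on the R-order. Third, Theorem 3.1 covers the usual scalar rescalings of $B_k^0$ whenever they obey Assumption 1.2, but the examples of Section 4 use other initial matrices. We do not know whether a particular scaling rule can lower the threshold.
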